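# Optimal Feature Sparsity of Bounded Shrunk Additive Models with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shrunk additive models (SSAM) fit a kernel component to every set of $k$ out of $n$ features and select features with an $\ell_1$ penalty. Their theory does not say how few features an accurate predictor can use, or how many samples are needed to find them. We study both questions for independent features, bounded responses, possibly indefinite $C^s$ kernels, and a source condition of order $r\ge 1/2$ on each ANOVA term. No sparsity is assumed. For large $n$, the best excess risk with $N$ features has worst-case order $N^{-1/\gamma}$, where
$$\gamma=1+\max_{0\le j\le k-1}\frac{j(k+1-j)}{4rs+(2r-1)j}.$$
When $n$ is sufficiently large in terms of $\epsilon$, the optimal sample size for excess risk $\epsilon$ has order $\epsilon^{-1-\gamma}\log n$. For uniform features and sufficiently smooth kernels, the worst-case exponent of SSAM itself is $(k+1)(1+\frac1{2r})$, which is strictly larger than $1+\gamma$. In our example for this last bound, SSAM misses every relevant feature along its whole regularization path.

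## 1. Introduction

Additive models are a standard tool for nonlinear feature selection (Ravikumar et al., 2009; Raskutti et al., 2012). Kandasamy & Yu (2016) allowed interactions by using one component for each set of $k$ features. Liu, Chen & Huang (2020) combined this structure with coefficient regularization to obtain SSAM. They proved excess risk bounds for bounded responses, smooth kernels and a source condition.

These bounds do not quantify feature selection. Their constants depend on the number of features, and the accompanying sparsity result is a condition on the fitted residual. Sparsity recovery was left open. It is therefore natural to ask for the strongest selection guarantee that such assumptions can support.

A guarantee is possible because the response is bounded. On the Boolean cube, a bounded polynomial of low degree is close to a function of few variables (Dinur et al., 2007). Continuous features create a new obstacle, since one feature can serve as an *address* that determines which of many other features matters. Smoothness limits the number of addresses, while boundedness limits the signal stored at each one. We determine the outcome of this trade-off for independent features, when each ANOVA term satisfies a source condition with $r\ge1/2$. Our contributions are as follows.

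- We find the worst-case error of the best $N$ features up to constants. For $r=1/2$ and $k\ge2$ it is $N^{-2s/(2s+q)}$ with $q=\lfloor (k+1)^2/4\rfloor$. The effective dimension $q$ is thus quadratic in the interaction order.
- We find the coefficient of $\log n$ in the optimal sample size, again up to constants.
- For uniform features and sufficiently smooth kernels, we find the worst-case rate of SSAM in high dimension. This measures how much another method can improve on it.

## 2. Shrunk Additive Models and Feature Sparsity

Let $\rho$ be a distribution on $[0,1]^n\times[-1,1]$ with regression function $f_\rho$, and let $\mathbf z=\{(X_t,Y_t)\}_{t=1}^m$ be an independent sample from it. Write $\mathcal E$ and $\mathcal E_{\mathbf z}$ for the expected and empirical squared losses, and $\|\cdot\|$ for the $L^2$ norm under the input distribution. The excess risk of $f$ is $\|f-f_\rho\|^2$. The operator $\pi$ clips a function to $[-1,1]$. For $S\subseteq[n]$ we write $x_S=(x_i)_{i\in S}$.

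### 2.1. Sparse shrunk additive models

Each set $T\subseteq[n]$ of size $k$ carries a continuous symmetric kernel $K^{(T)}$ on $[0,1]^k$, which need not be positive definite. SSAM returns $f_{\mathbf z}=f_{\hat\alpha}$, where
$$f_\alpha(x)=\sum_{|T|=k}\sum_{t=1}^m\alpha_t^{(T)}K^{(T)}(X_{t,T},x_T),\qquad \hat\alpha\in\arg\min_\alpha\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1\big\}.\tag{1}$$

### 2.2. The error of a feature set

For independent features, $f_\rho$ has a unique orthogonal ANOVA decomposition $f_\rho=\sum_Sf_S$. Here $f_S$ depends only on $x_S$ and has mean zero in each of its variables. The least excess risk of any predictor that uses only the features in $J$ is
$$e(J)=\sum_{S\not\subseteq J}\|f_S\|^2 .$$

### 2.3. Comparisons with related results

1) *Additive regression.* Raskutti et al. (2012) observed, for $k=1$, that a bound on the whole regression function can improve minimax rates. Yuan & Zhou (2016) assume summability of the component norms. Bhattacharya et al. (2023) study bounded interaction models with smooth centered terms, and assume sparsity when the dimension exceeds the sample size. Here sparsity is a conclusion.

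2) *Fixed alphabets.* The closest predecessors are the junta theorem of Dinur et al. (2007) and its treatment by decoupling in O'Donnell & Zhao (2016). Eskenazis & Ivanisvili (2022) learned bounded low-degree polynomials on the cube from $O(\log n)$ samples. Eskenazis et al. (2023) proved that $\log n$ samples are necessary, without matching the dependence on the accuracy. Related coefficient inequalities hold on cyclic groups (Slote & Volberg, 2026). In our problem the effective alphabet grows with the accuracy, and its interplay with the size of the terms determines $\gamma$.

3) *Continuous domains.* Austin (2016) approximates functions that are Lipschitz for the $\ell_\infty$ metric by functions of few variables. That hypothesis controls the sum of all partial derivatives, whereas ours controls each term separately.

## 3. Theoretical Analysis

Fix $k\ge1$, $r\ge1/2$, $s>0$ and $B>0$. Positive constants $c,C,c_1,C_1,\dots$, and those implicit in $\asymp$, depend only on these parameters. The $C^s$ norm is the largest of the sup norms of the derivatives of order below $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Let $L_T$ be the integral operator of $K^{(T)}$ under the law of $x_T$.

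**Assumption 1.** *The features are independent, and each has support $[0,1]$.*

**Assumption 2.** *Every kernel satisfies $\|K^{(T)}\|_{C^s}\le B$.*

**Assumption 3.** *We have $f_S=0$ for $|S|>k$. For $|S|\le k$, we have $f_S=|L_T|^{2r}g_S$ for some $k$-set $T=T(S)\supseteq S$ and some $g_S$ with $\|g_S\|\le1$.*

A problem is *admissible* if it satisfies these assumptions. Assumptions 2 and 3 are normalized versions of the kernel and source conditions of Liu et al. (2020), in whose notation $|L_T|^{2r}=L^r_{\tilde K}$. Independence is an additional restriction. All terms $f_S$ with $|S|\le k$ may be nonzero. Put
$$\gamma=1+\max_{j\in\{0,\dots,k-1\}}\frac{j(k+1-j)}{4rs+(2r-1)j}.\tag{2}$$

**Theorem 1.** *Let $N\ge1$.*

*(1) Every admissible problem has a set $J$ with $|J|\le N$ and $e(J)\le CN^{-1/\gamma}$.*

*(2) If $n\ge CN$, some admissible problem has $e(J)\ge cN^{-1/\gamma}$ whenever $|J|\le N$. It has uniform features and the same kernel on every $k$-set.*

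For $k=1$ we have $\gamma=1$, which is the familiar approximation rate of an $\ell_1$ ball. For $k\ge2$, the maximizer in (2) is the number of address variables in the extremal example. When $r=1/2$, it is about $k/2$.

The next result gives the cost of finding the features.

**Theorem 2.** *There is a constant $\kappa$ such that the following hold for $0<\epsilon\le c$.*

*(1) If $m\ge C(\epsilon^{-1-\gamma}\log n+\epsilon^{-\kappa})$, there is an estimator that uses at most $C\epsilon^{-\gamma}$ features and has expected excess risk at most $\epsilon$ on every admissible problem.*

*(2) Let $n\ge C\epsilon^{-2\gamma}$ and $m\le c\epsilon^{-1-\gamma}\log n$. There is a family of admissible problems, with uniform features and one common kernel, on which every estimator has worst-case expected excess risk at least $\epsilon$. Every rule that selects a set $\hat J$ of at most $n^{1/4}$ features has $\mathbb E\,e(\hat J)\ge\epsilon$ for some member of the family.*

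The two bounds match once $\log n\ge\epsilon^{-\kappa}$. We do not optimize $\kappa$, and the estimator uses exhaustive search. We now turn to SSAM.

**Theorem 3.** *Let the features be uniform, $m\ge C$ and $m^2\le n\le e^{cm}$. Put*
$$\epsilon_*=\Big(\frac{\log n}{m}\Big)^{\frac{2r}{(2r+1)(k+1)}}.$$

*(1) For some admissible problem, the following holds with probability at least $0.9$. For every $\lambda>0$, every minimizer of (1) vanishes on all $k$-sets that contain a relevant feature, and $\|\pi(f_{\mathbf z})-f_\rho\|^2\ge c\epsilon_*$.*

*(2) If $2r(2s+k)\ge k(k+1)$, then $\lambda=C_0\sqrt{\log n/m}$ with a suitable $C_0$ gives $\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|^2\le C\epsilon_*$ on every admissible problem with uniform features.*

The kernels in part (1) vary with $T$, as SSAM permits, and depend on $m$ and $n$. The condition in part (2) implies $4rs+(2r-1)j\ge jk$ for $j\le k$, and hence $1+\gamma\le3$. Table 1 compares the resulting sample sizes.

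*Table 1. Worst-case orders for excess risk $\epsilon$, with uniform features, $n$ large in terms of $\epsilon$, and $2r(2s+k)\ge k(k+1)$.*

| Quantity | General order | $k=2,\ r=\frac12,\ s=2$ |
|---|---|---|
| Features needed | $\epsilon^{-\gamma}$ | $\epsilon^{-3/2}$ |
| Samples, best estimator | $\epsilon^{-1-\gamma}\log n$ | $\epsilon^{-5/2}\log n$ |
| Samples, SSAM | $\epsilon^{-(k+1)(1+1/(2r))}\log n$ | $\epsilon^{-6}\log n$ |

## 4. Proofs

The key step is Proposition 1, which shows that small terms cannot support long addresses. We first record some elementary facts.

Set $h_S=\operatorname{sgn}(L_T)|L_T|^{2r-1}g_S$, where $T=T(S)$. Hölder's inequality in the eigenbasis of $L_T$, followed by Assumption 2, gives
$$f_S=L_Th_S,\qquad \|h_S\|\le\|f_S\|^{1-\frac1{2r}},\qquad \|f_S\|_{C^s}\le B\|f_S\|^{1-\frac1{2r}}\tag{3}$$
for every nonzero term. Also $\|f_S\|\le1$. By continuity and full support, the bound $|f_\rho|\le1$ and the centering identities hold everywhere.

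If $w_i\ge0$ and $J$ indexes the $N$ largest $w_i$ (all of them if $N\ge n$), then
$$\sum_{i\notin J}w_i^2\le\frac1N\Big(\sum_iw_i\Big)^2.\tag{4}$$
If a random variable satisfies $0\le V\le\Lambda\,\mathbb EV$, then $V\le(\Lambda\,\mathbb EV)^{1/2}\sqrt V$, so
$$(\mathbb EV)^{1/2}\le\Lambda^{1/2}\,\mathbb E\sqrt V.\tag{5}$$

### 4.1. A consequence of boundedness

For a family $(f_S)_{|S|=l}$, define
$$V_i(u,x)=\sum_{S\ni i}f_S(u,x_{S\setminus i})^2,$$
where $u$ replaces the $i$-th coordinate. The following lemma is a form of the mixed-norm inequality of Littlewood (1930), proved by standard polarization.

**Lemma 1.** *There is $A=A(k)$ such that, for $1\le l\le k$, the terms of order $l$ of an admissible $f_\rho$ satisfy*
$$\sum_iV_i(u_i,x)^{1/2}\le A\qquad\text{for all points }u,x.\tag{6}$$

*Proof.* Let $\mu_i$ be the marginals. For $\theta,\eta\in[0,\frac12]^n$, integrate $f_\rho$ against the product of the probability measures $(1-\theta_i-\eta_i)\mu_i+\theta_i\delta_{x_i}+\eta_i\delta_{u_i}$. By centering, the result is
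$$Q(\theta,\eta)=\sum_S\sum_{R\subseteq S}\eta^R\theta^{S\setminus R}f_S(u_R,x_{S\setminus R}),\qquad\text{where }\theta^R=\prod_{i\in R}\theta_i .$$
Thus $|Q|\le1$ on this range.

Now let $\theta,\eta$ be sign vectors, with positive and negative parts $\theta^\pm,\eta^\pm$. The polynomial $Q(z_1\theta^++z_2\theta^-,z_3\eta^++z_4\eta^-)$ has degree at most $k$ and is bounded by one on $[0,\frac12]^4$. Its coefficients are therefore bounded in terms of $k$. The same then holds for the coefficient of $z^{l-1}w$ in $Q(z\theta,w\eta)$, which is
$$\sum_i\eta_i\sum_{S\ni i,\,|S|=l}\theta^{S\setminus i}f_S(u_i,x_{S\setminus i}).$$
Choose $\eta_i$ to be the sign of the inner sum, and average over $\theta$. Bonami's inequality gives $\mathbb E|P|\ge3^{-k}(\mathbb EP^2)^{1/2}$ for polynomials $P$ of degree at most $k$ in random signs (O'Donnell, 2014, Chapter 9). This proves (6). □

Property (6) is preserved if we decrease the functions $|f_S|$ or restrict each coordinate to a subset of its values.

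Let $I_M(x)$ index the $M$ largest values of $V_i(x_i,x)$. By (4),
$$\sum_{S\not\subseteq I_M(x)}f_S(x)^2\le A^2/M.\tag{7}$$
At most $M^l$ sets lie inside $I_M(x)$. Taking $M=\lceil a^{-2/(l+1)}\rceil$ therefore gives
$$\sum_S\min\{f_S(x)^2,a^2\}\le Ca^{2/(l+1)}\qquad(0<a\le1).\tag{8}$$

### 4.2. Small terms have short addresses

**Proposition 1.** *Let $x$ have independent coordinates, let $(f_S)_{|S|=l}$ satisfy (6), and let $0\le j\le l-1$.*

- *If $j\ge1$, assume that each coordinate takes finitely many values, each with probability at least $1/L$. If $j=0$, read $L^j$ as $1$.*
- *If $j\le l-2$, assume that $|f_S|\le a$ for all $S$, where $a>0$. If $j=l-1$, put $a=0$.*

*Then for every $N\ge1$ there is a set $J$ with $|J|\le N$ and*
$$\sum_{S\not\subseteq J}\mathbb Ef_S^2\le C\Big(\frac{L^j}N+a^{2/(l-j)}\Big).$$

The proof splits a large sum into two conditionally independent parts, in the spirit of Hoffmann-Jørgensen (1974). The two parts may share variables, but each term is allowed only $j$ shared variables besides the one being examined.

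*Proof.* Put $w_i=\sup_u\mathbb E\,V_i(u,x)^{1/2}$. By (6), $\sum_iw_i\le A$. Since $\sum_Sf_S^2\le A^2$, we may assume $a\le1$.

If $j\le l-2$, set
$$M=\lceil a^{-2/(l-j)}\rceil,\qquad\tau^2=\binom{l-1}{j+1}a^2M^{l-j-2}.$$
If $j=l-1$, set $M=n$ and $\tau=0$. In both cases $\tau\le Ca^{2/(l-j)}$. Define
$$q_S(x)=f_S(x)^2\,\mathbf 1\{S\subseteq I_M(x)\},\qquad U_i=\sum_{S\ni i}q_S.$$
We claim that
$$\mathbb EU_i\le9^lL^jw_i^2+\tau w_i.\tag{9}$$

Fix $i$, and color the other indices red, blue or green, independently and uniformly. Let $\mathcal R$ consist of the sets $S\ni i$ with no blue index and at most $j$ green indices. Define $\mathcal B$ in the same way, with no red index. Let $U^{\mathcal R},U^{\mathcal B}$ be the sums of $q_S$ over these families, and let $V^{\mathcal R},V^{\mathcal B}$ be the sums of $f_S^2$.

Suppose that $S,S'\ni i$ and $|S\cap S'|\le j+1$. Then $S\in\mathcal R$ and $S'\in\mathcal B$ with probability at least $9^{-l}$. Indeed, it suffices that $S\setminus S'$ be red, $S'\setminus S$ be blue, and $(S\cap S')\setminus i$ be green.

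For fixed $S\ni i$, every remaining $S'\ni i$ contains some $j+1$ elements of $S\setminus i$. These sets have total weight $\sum q_{S'}\le\tau^2$. Hence, for every $x$,
$$U_i(U_i-\tau^2)\le9^l\,\mathbb E_{\rm col}\,U^{\mathcal R}U^{\mathcal B}\le9^l\,U_i\,\mathbb E_{\rm col}\sqrt{V^{\mathcal R}V^{\mathcal B}}.$$
Since $\min\{U_i,\tau^2\}\le\tau\sqrt{U_i}$, it follows that
$$U_i\le9^l\,\mathbb E_{\rm col}\sqrt{V^{\mathcal R}V^{\mathcal B}}+\tau V_i(x_i,x)^{1/2}.\tag{10}$$

Now fix the coloring and $x_i$. Write $\mathbb E_{\rm r},\mathbb E_{\rm b},\mathbb E_{\rm g}$ for integration over the variables of each color. Each summand of $V^{\mathcal R}$ is nonnegative and involves at most $j$ green variables, so $V^{\mathcal R}\le L^j\,\mathbb E_{\rm g}V^{\mathcal R}$. Minkowski's inequality and (5) give
$$\Big(\mathbb E_{\rm g}\big(\mathbb E_{\rm r}\sqrt{V^{\mathcal R}}\big)^2\Big)^{1/2}\le\mathbb E_{\rm r}\big(\mathbb E_{\rm g}V^{\mathcal R}\big)^{1/2}\le L^{j/2}\,\mathbb E_{\rm r}\mathbb E_{\rm g}\sqrt{V^{\mathcal R}}\le L^{j/2}w_i .$$
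The same bound holds for $\mathcal B$. Given the green variables, $V^{\mathcal R}$ and $V^{\mathcal B}$ are independent. Cauchy–Schwarz therefore yields $\mathbb E_{\rm g}\mathbb E_{\rm r}\mathbb E_{\rm b}\sqrt{V^{\mathcal R}V^{\mathcal B}}\le L^jw_i^2$. With (10), this proves (9).

Let $J$ index the $N$ largest $w_i$. By (4) and (9),
$$\sum_{S\not\subseteq J}\mathbb Eq_S\le\sum_{i\notin J}\mathbb EU_i\le9^lA^2L^j/N+A\tau.$$
Replacing $q_S$ by $f_S^2$ adds nothing if $j=l-1$. Otherwise it adds at most $A^2/M\le A^2a^{2/(l-j)}$, by (7). □

### 4.3. Proof of Theorem 1(1)

Fix $1\le l\le k$ and $0<\epsilon\le1$. Put $\Lambda=\epsilon^{1-\gamma}$ and $N'=\lceil\epsilon^{-\gamma}\rceil$. We find $(l+1)N'$ features such that the terms of order $l$ not contained in them have total squared norm at most $C\epsilon$. The theorem follows by taking the union over $l$ and $\epsilon\asymp N^{-1/\gamma}$. Bounded values of $N$ are covered by $e(\emptyset)\le1$.

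*Discretization.* Divide $[0,1]$ into $L$ equal intervals, and place the same pattern of $\lceil s\rceil$ interior nodes in each. Let $Z_L(x)$ be the set of product nodes in the cell containing $x_S$. Taylor's theorem and tensor Lagrange interpolation give
$$|f_S(x)|\le C\max_{z\in Z_L(x)}|f_S(z)|+CL^{-s}\|f_S\|_{C^s}.\tag{11}$$

Set $a_j=\epsilon^{(l+1-j)/2}$ for $0\le j<l$, and $a_l=\infty$. Set $L_0=\lceil a_0^{-1/s}\rceil$ and $L_j=\lceil\Lambda^{1/j}\rceil$ for $1\le j<l$. For $j\ge1$, definition (2) implies $\Lambda^{-(4rs+(2r-1)j)/(2j)}\le a_j$. So (3) gives
$$L_j^{-s}\|f_S\|_{C^s}\le B\big(\sqrt\Lambda\,\|f_S\|\big)^{1-\frac1{2r}}a_j^{\frac1{2r}}\le B\max\{\sqrt\Lambda\,\|f_S\|,a_j\}.$$
The final bound also holds for $j=0$. By (11), there is $C_1\ge1$ such that
$$|f_S(x)|>C_1\max\{\sqrt\Lambda\,\|f_S\|,a_j\}\quad\Longrightarrow\quad|f_S(x)|\le C\max_{z\in Z_{L_j}(x)}|f_S(z)|.\tag{12}$$

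*Flat terms.* Let $f_S^\flat=f_S\mathbf 1\{|f_S|\le C_1\sqrt\Lambda\,\|f_S\|\}$. Call $S$ flat if $\|f_S^\flat\|^2\ge\|f_S\|^2/2$. Let $V_i^\flat$ be the sum of $(f_S^\flat)^2$ over the flat sets $S\ni i$. Then $V_i^\flat\le2C_1^2\Lambda\,\mathbb EV_i^\flat$.

By (5) and (6), $\sum_i(\mathbb EV_i^\flat)^{1/2}\le C\sqrt\Lambda$. By (4), some $N'$ features contain all flat terms except for total squared norm $C\Lambda/N'\le C\epsilon$.

*Remaining terms.* If $S$ is not flat, then $\|f_S\|^2\le2\|f_S-f_S^\flat\|^2$. Split the last integral according to whether $|f_S|\le C_1a_0$, or $C_1a_j<|f_S|\le C_1a_{j+1}$ for some $0\le j<l$.

Let $\nu_j$ be the product probability measure on the nodes at resolution $L_j$ that gives a node in the interval $I$ of coordinate $i$ the mass
$$\frac{\mu_i(I)+1/L_j}{2\lceil s\rceil}.$$
By (12),
$$\|f_S\|^2\le C\,\mathbb E\min\{f_S^2,a_0^2\}+C\sum_{j=0}^{l-1}\int\min\{f_S^2,a_{j+1}^2\}\,d\nu_j .$$
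By (8), the first term sums over $S$ to at most $C\epsilon$.

For each $j$, apply Proposition 1 under $\nu_j$ to the family $\min\{|f_S|,a_{j+1}\}$, with $L=2\lceil s\rceil L_j$. We have $L^j/N'\le C\epsilon$, and $a_{j+1}^{2/(l-j)}=\epsilon$ when $j\le l-2$. So each of the $l$ integrals needs $N'$ features and leaves total error at most $C\epsilon$. □

### 4.4. Proof of Theorem 1(2)

The example stores a random-sign polynomial of Kahane–Salem–Zygmund type (Kahane, 1985) at each address.

For $D\ge h\ge1$, Hoeffding's inequality and a union bound over $2^D$ vertices give signs $\omega_R$ such that
$$P(z)=a\sum_{R\subseteq[D],\,|R|=h}\omega_Rz^R,\qquad a=c_1D^{-(h+1)/2},\tag{13}$$
satisfies $|P|\le1/2$ on $[-1,1]^D$. Here $c_1$ is any sufficiently small constant.

Let $j$ attain the maximum in (2), and take $h=k-j$ and $D\ge k$. Let $L$ be the largest power of two not exceeding $D^{(k+1-j)/(4rs+(2r-1)j)}$. Put $M=L^j$, so that $M\asymp D^{\gamma-1}$.

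Fix a nonzero $\psi\in C^{\lceil s\rceil+1}(\mathbb R)$ supported in $[0,1]$, with mean zero and $|\psi|\le1$. For each address $u\in\{0,\dots,L-1\}^j$, put
$$\phi_u(x)=\prod_{i\le j}\psi(Lx_i-u_i).$$
Assign distinct features $v(u,b)>j$ to the $Q=MD$ slots $(u,b)$ with $b\in[D]$. Call them the *stored* features. Define
$$f_v(x)=\sum_u\phi_u(x)\,P\big(\psi(x_{v(u,1)}),\dots,\psi(x_{v(u,D)})\big).\tag{14}$$
At most one $\phi_u$ is nonzero at each point, so $|f_v|\le1/2$. Take uniform features and a response in $\{-1,1\}$ with conditional mean $f_v$.

*Admissibility.* On $[0,1]^k$, let $\varphi_u(x)=\phi_u(x)\prod_{j<i\le k}\psi(x_i)$. These functions are orthogonal and have squared norm $p/M$, where $p=(\int\psi^2)^k$. The nonzero ANOVA terms of $f_v$ have the form $\pm a\varphi_u(x_S)$.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $M$. Use on every $k$-set the kernel
$$K_L(x,x')=c_2L^{-s}\sum_{u,u'}H_{uu'}\varphi_u(x)\varphi_{u'}(x').$$
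At most one summand is nonzero at each point. The derivatives of order $i\le\lceil s\rceil$ are therefore bounded by $Cc_2L^{i-s}$, and Assumption 2 holds for small $c_2$.

Since $H^2=MI$, the operator $|L_T|$ acts on the span of the $\varphi_u$ as multiplication by $c_2pL^{-s-j/2}$. Each term thus has a source of norm
$$a\,(p/M)^{1/2}\big(c_2pL^{-s-j/2}\big)^{-2r}=C\,aL^{(4rs+(2r-1)j)/2}\le Cc_1 .$$
Assumption 3 follows for small $c_1$.

*The error.* Each stored feature occurs in $\binom{D-1}{h-1}$ terms, and each term contains $h$ stored features. If $J$ omits at least half of the stored features, then
$$e(J)\ge\frac Q{2h}\binom{D-1}{h-1}\frac{a^2p}M\ge\frac{c_3}D.\tag{15}$$
Choose the least $D\ge k$ with $Q\ge2N$. Since $Q\asymp D^\gamma$, we have $Q\le CN$ and $D\asymp N^{1/\gamma}$. □

**Remark 1.** For noninteger $s$, one kernel works for all $N$. If $j=0$, the span of the $\varphi_u$ does not depend on $L$, and we may take $L=1$. If $j\ge1$, let $\psi$ be a sufficiently smooth Daubechies wavelet, dyadically rescaled into $[0,1]$. The spans belonging to different $L$ are then orthogonal. The derivative bounds above show that the sum of $K_L$ over dyadic $L$ lies in $C^s$, so this sum can replace $K_L$.

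**Remark 2.** For $k\ge3$ and $r=1/2$, the normalization cannot be placed on an arbitrary decomposition into $k$-sets. The bounded function $\sum_{u<L}\psi(Lx_1-u)\psi(x_{u+2})$ needs $L/2$ features to reach a fixed small error. Split each of its terms evenly among the $k$-sets containing that pair. As $n\to\infty$, each resulting component $g$ has vanishing $C^s$ norm. Moreover $g=L_T1$ for the kernel $g(x)+g(x')$.

### 4.5. Proof of Theorem 2

*Part (1).* By Theorem 1, some set of at most $N=\lceil C\epsilon^{-\gamma}\rceil$ features has $e(J)\le\epsilon/16$.

A $C^s$ ball of radius $B$ in at most $k$ variables has a sup-norm $\eta$-net of log-cardinality at most $C\eta^{-k/s}$. Take $\eta=\sqrt\epsilon/(4(N+1)^k)$. For each $J$ of size $\min\{N,n\}$, form all sums of net elements indexed by the sets $S\subseteq J$ with $|S|\le k$, and clip them. The resulting class $\mathcal H$ satisfies
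$$\min_{f\in\mathcal H}\|f-f_\rho\|^2\le\epsilon/4,\qquad\log|\mathcal H|\le N\log n+C\epsilon^{1-\kappa}$$
for some constant $\kappa>1$. Least squares over a finite class bounded by one has expected excess risk at most
$$2\min_{f\in\mathcal H}\|f-f_\rho\|^2+C(1+\log|\mathcal H|)/m$$
(Györfi et al., 2002, Theorem 7.1). This proves part (1).

*Part (2).* Use (14) with $D=\lfloor c_3/(8\epsilon)\rfloor$, so that $Q\asymp\epsilon^{-\gamma}$. Give the slots disjoint groups of at least $\sqrt n$ features each, avoiding the address variables. Choose each $v(u,b)$ independently and uniformly from its group.

Comparing with a response that is a fair sign, and bounding relative entropy by $\chi^2$ divergence, gives the mutual information bound
$$I(v;\mathbf z)\le m\max_v\|f_v\|^2\le Cm/D.$$

Say that a set $J$ succeeds if it contains more than half of the stored features. If $J$ is fixed and $|J|\le n^{1/4}$, it hits each slot independently with probability at most $n^{-1/4}$. Its success probability is therefore at most $p_0=2^Qn^{-Q/8}$.

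Say that a function $f$ succeeds if $\|f-f_v\|^2<c_3/(4D)$. By (15) and the triangle inequality, any two assignments for which $f$ succeeds agree on more than half of the slots. So a fixed $f$ also succeeds with probability at most $p_0$.

The generalized Fano inequality (Chen et al., 2016) bounds the success probability of any data-dependent choice by
$$\frac{I(v;\mathbf z)+\log2}{\log(1/p_0)}.$$
This is at most $1/2$ when $m\le cDQ\log n$ and $n\ge C$. Both expected errors are then at least $c_3/(8D)\ge\epsilon$. □

### 4.6. Proof of Theorem 3

Write $\delta=\sqrt{\log n/m}\le1$, and note that $\epsilon_*\ge\delta$.

*Part (1).* Let $\chi(x_T)=\prod_{i\in T}(2x_i-1)$. Use (13) with $h=k$ and $D=\lceil C_2/\epsilon_*\rceil$, where $C_2$ is large. Put
$$f_\rho=a\sum_{T\subseteq[D],\,|T|=k}\omega_T\chi(x_T),$$
with responses in $\{-1,1\}$. Then $\|f_\rho\|^2\asymp\epsilon_*$ and $D\le C\sqrt m$.

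Choose $n'=\lfloor(n-D)/k\rfloor$ disjoint $k$-sets of irrelevant features, called blocks. Assign kernels as follows.

- For $T\subseteq[D]$, take $\sigma\chi\otimes\chi$ with $\sigma=3^ka^{1/(2r)}$.
- For each block, take $c_4\chi\otimes\chi$ with a small constant $c_4$.
- For every other set, take zero.

The first kernel has eigenvalue $a^{1/(2r)}$ on $\chi$, so Assumption 3 holds. Assumption 2 holds when $C_2$ is large.

First solve (1) using only the blocks. Let $r_t$ be the residuals, and put $u_\lambda=(Y_tr_t/\lambda)_{t\le m}$. For each $k$-set $T$, write $\xi_T=(Y_t\chi(X_{t,T}))_{t\le m}$. By Lasso duality, $u_\lambda$ is the Euclidean projection of $\mathbf 1/\lambda$ onto
$$\{u:\ c_4\|\xi_T\|_\infty|\langle u,\xi_T\rangle|\le m/2\ \text{ for every block }T\}.$$
The block vectors $\xi_T$ have independent, identically distributed, symmetric entries. By symmetry, they are independent of the responses and the relevant features. Hence so is the whole path $(u_\lambda)$.

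We use Theorem 4.2 of Litvak et al. (2005). Consider $n'$ vectors in $\mathbb R^m$ whose entries are independent copies of a fixed bounded, symmetric, nondegenerate variable, with $Cm\le n'\le2^m$. With probability at least $1-2e^{-cm}$, their symmetric convex hull contains
$$c\big\{w:\|w\|_\infty\le1,\ |w|_2\le\sqrt{\log(n'/m)}\big\}.$$
In our range $\log(n'/m)\asymp\log n$. Also, all blocks have $\|\xi_T\|_\infty\ge c$ except with probability $n2^{-m}$. On these events, testing with $w=u_\lambda/|u_\lambda|_2$ and $w=\delta\mathbf 1$ gives
$$|u_\lambda|_2\le Cm,\qquad|\langle u_\lambda,\mathbf 1\rangle|\le Cm/\delta\qquad\text{for all }\lambda>0.\tag{16}$$

The path has small entropy, by an ordering argument like that for linear smoothers (Kneip, 1994). Let $u=u_\lambda$ and $u'=u_{\lambda'}$ with $\lambda<\lambda'$. The projection inequality and monotonicity of projections give
$$\langle u',u-u'\rangle\ge\langle\mathbf 1,u-u'\rangle/\lambda'\ge0 .$$
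Hence $|u-u'|_2^2\le|u|_2^2-|u'|_2^2$. So the path, together with its limit $0$, is covered by $1+(Cm/\eta)^2$ balls of radius $\eta$.

Condition on the block vectors. For $T\subseteq[D]$, the entries of $\xi_T$ are independent, are bounded by one, and have a common mean of size at most $a$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) gives
$$\sup_\lambda|\langle u_\lambda,\xi_T-\mathbb E\xi_T\rangle|\le Cm(1+y)$$
with probability at least $1-2e^{-y^2}$. Take $y^2=\log(100D^k)$. By (16) and a union bound, with overall probability at least $0.9$,
$$\sup_\lambda\max_{T\subseteq[D]}\frac\sigma m|\langle u_\lambda,\xi_T\rangle|\le C\frac{\sigma a}\delta+C\sigma\sqrt{\log(100D^k)}<\frac12 .$$
The last inequality holds for large $C_2$, because $\sigma a\le CD^{-(k+1)(2r+1)/(4r)}$ and $\sigma\le CD^{-(k+1)/(4r)}$.

Every column outside the blocks now has empirical correlation with the residual strictly below $\lambda/2$ in absolute value. The restricted solution therefore solves (1). All minimizers have the same residual, so all of them vanish outside the blocks. Thus $\pi(f_{\mathbf z})$ ignores the features in $[D]$, and its excess risk is at least $\|f_\rho\|^2$.

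*Part (2).* We first show that
$$\sum_{S:\,\|f_S\|\le t}\|f_S\|^2\le Ct^{2/(k+1)}\qquad(0<t\le1).\tag{17}$$
For a term of order $l\ge1$, local polynomial approximation gives
$$\|f_S\|_\infty\le C\big(L^{l/2}\|f_S\|+L^{-s}\|f_S\|_{C^s}\big).$$
Take $L=\lceil t^{-1/(r(2s+l))}\rceil$. By (3) and the hypothesis on $r$ and $s$, the terms in (17) satisfy
$$\|f_S\|_\infty\le Ct^{1-l/(2r(2s+l))}\le Ct^{k/(k+1)}.$$
Apply Proposition 1 to them with $j=0$ and $N=\lceil t^{-2/(k+1)}\rceil$. The terms not contained in $J$ contribute at most $Ct^{2/(k+1)}$. Those inside $J$ contribute at most $N^lt^2$, and the constant term contributes at most $t^2$. This proves (17).

We may assume $\lambda\le1$. Put $t_0=\lambda^{2r/(2r+1)}$, and let $\mathcal A=\{S:\|f_S\|>t_0\}$ and $f_{\mathcal A}=\sum_{S\in\mathcal A}f_S$. By (17), at most $Ct^{2/(k+1)-2}$ terms have norm in $(t/2,t]$. Using (3) and summing over dyadic $t$ gives
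$$\|f_\rho-f_{\mathcal A}\|^2\le C\epsilon_*,\qquad G:=\sum_{S\in\mathcal A}\|h_S\|\le C\epsilon_*/\lambda .$$

As in Liu et al. (2020), compare SSAM with an empirical integral:
$$\hat g(x)=\frac1m\sum_{t=1}^m\sum_{S\in\mathcal A}h_S(X_{t,T(S)})K^{(T(S))}(X_{t,T(S)},x_{T(S)}).$$
Its expected coefficient norm is at most $G$. The difference $\hat g(X_1)-f_{\mathcal A}(X_1)$ is an average of $m$ orthogonal variables, each with second moment at most $4B^2G^2$. Since $\hat g$ depends only on the inputs,
$$\mathbb E\big[\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|\hat\alpha\|_1\big]-\mathcal E(f_\rho)\le C\epsilon_*+CG^2/m+\lambda G\le C\epsilon_*.\tag{18}$$

Comparison with zero gives $\|\hat\alpha\|_1\le1/\lambda$. Let $\Delta$ be the supremum of
$$\mathcal E(\pi(f_\alpha))-\mathcal E_{\mathbf z}(\pi(f_\alpha))-\lambda\|\alpha\|_1$$
over finite kernel expansions with arbitrary centers and $\|\alpha\|_1\le1/\lambda$. The clipped loss is $4$-Lipschitz. The contraction inequality remains valid with an added offset (Meir & Zhang, 2003). Symmetrization and contraction therefore give
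$$\mathbb E\Delta\le\lambda^{-1}\mathbb E(8Z-\lambda)_+,\qquad Z=\sup_{T,u}\Big|\frac1m\sum_t\varepsilon_tK^{(T)}(u,X_{t,T})\Big|\le B,$$
where the $\varepsilon_t$ are independent random signs.

A grid of $m^C$ centers approximates this supremum within $1/m$. Hoeffding's inequality and a union bound give $\mathbb P(8Z>\lambda)\le m^{-2}$ for large $C_0$. Hence $\mathbb E\Delta\le C\lambda\le C\epsilon_*$. Clipping does not increase the empirical loss, so (18) completes the proof. □

## 5. Conclusion

For independent features and ANOVA terms with source order $r\ge1/2$, bounded shrunk additive models are automatically close to models with few features. The exponent $\gamma$ determines both the number of features needed and the leading sample cost of finding them. For uniform features and sufficiently smooth kernels, SSAM falls short of this sample bound by a power of $1/\epsilon$ in the worst case. We have not treated dependent features or $r<1/2$, and we do not know whether an efficient algorithm attains the bound in Theorem 2.
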